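\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{{\bf Dimension-Free Interval Estimation via Inverse Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study i.i.d.\ sampling that stops once the sample sum of every member of a
family of $[0,1]$-valued functions has reached a threshold $\gamma$. The
stopping time, read on a Poisson clock, satisfies the Chernoff bounds of a gamma
variable of shape $\gamma$, however large the family is. One run therefore gives
a confidence interval, without multiplicity correction, for an effective mean of
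the family, which is the ordinary mean when the family has one member. For
$\{0,1\}$-valued functions and integer $\gamma$ the comparison is exact: the
sample size is dominated in convex order by a negative binomial variable, and
the clock time is dominated in star order by a gamma variable. This holds for all
symmetric monotone stopping rules that have either no pivotal observation or at
least $\gamma$ of them, and we determine all distributions that such rules can
produce. A conjecture of Aldous on the time to $k$-edge-connectivity follows,
with the optimal constant.
\end{abstract}

\section{Inverse Sampling}

To estimate the mean of a variable in $[0,1]$ with a prescribed relative
precision, one can draw observations until their sum reaches a threshold
$\gamma$. The method goes back to Haldane \cite{Haldane} for Bernoulli variables
and was analyzed for bounded variables by Dagum, Karp, Luby and Ross
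\cite{Dagum}. Chen \cite{Chen} showed that the number of observations alone
yields a confidence interval for the mean. In the Bernoulli case, Huber
\cite{Huber} obtained an exact gamma pivot by attaching an exponential waiting
time to each observation.

Many experiments monitor a large number of sums at once. One observes a network
until every cut has been crossed $\gamma$ times, collects regressors until the
smallest eigenvalue of the design matrix reaches $\gamma$, or draws data until
every model in a class has accumulated a loss of $\gamma$. Combined with a union
bound over $d$ sums, the above results require $\gamma$ to grow like $\ln d$, and
they say nothing about infinite families. Our aim is to show that the relative
precision of the sample size is governed by $\gamma$ alone.

Let $X_1,X_2,\dots$ be i.i.d.\ copies of a random element $X$ of an arbitrary
measurable space. A \emph{score} is a measurable function $S$ of finite samples,
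invariant under permutations and zero on the empty sample, such that
\begin{equation}\label{score}
0\le \Delta_i\le 1\quad(1\le i\le m),\qquad
\sum_{i=1}^m\Delta_i\ \ge\ S(x_1,\dots,x_m),
\end{equation}
where $\Delta_i$ is the decrease of $S(x_1,\dots,x_m)$ caused by deleting $x_i$.
We write $S_m=S(X_1,\dots,X_m)$ and always assume that $\E[S_m]>0$ for some $m$.
The main example is
\begin{equation}\label{family}
S(x_1,\dots,x_m)=\inf_{f\in\mathscr F}\ \sum_{i=1}^m f(x_i),
\end{equation}
where $\mathscr F$ is any family of measurable $[0,1]$-valued functions for which
the infimum is measurable. The last condition in \eqref{score} holds because, for
each $f$, the $m$ leave-one-out scores add up to at most $(m-1)\sum_i f(x_i)$.
Minimum cuts, smallest eigenvalues of sums of positive semidefinite matrices of
norm at most one, and minimal total losses with losses in $[0,1]$ all have this
form. The sampling scheme is the following.

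\medskip
\emph{Given $\gamma>0$, stop at the first sample size $\n$ for which
$S_{\n}\ge\gamma$.}
\medskip

We also let the observations arrive at the points of an independent unit-rate
Poisson process $N(t)$, as in \cite{Huber}. The arrival time $T$ of the $\n$-th
observation is called the \emph{clock time}. It is a sum of $\n$ independent
standard exponential variables.

Three lines of earlier work are close to ours. First, reversing the last
inequality in \eqref{score} gives the self-bounding functions of Boucheron,
Lugosi and Massart \cite{BLM00}. These include suprema of sums, and their
\emph{values} satisfy Poisson Chernoff bounds. The values of a score need not
satisfy such bounds; it is the \emph{time} to reach a level that does. Second,
Margulis \cite{Margulis}, Talagrand \cite{Talagrand}, and Tillich and Z\'emor
\cite{TZ} proved that a monotone subset of the discrete cube has a narrow
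threshold if each boundary point has many pivotal coordinates. We use their
hypothesis in Theorems \ref{thm2} and \ref{thm3}, and find its exact consequence
for sampling from an arbitrary distribution. Third, Aldous \cite{Aldous} bounded
the relative variance of several hitting times of a Poisson multigraph,
uniformly in the edge rates, and left the case of edge connectivity as a
conjecture.

\section{Interval Estimation}

The function $t\mapsto\E[S_{N(t)}]$ increases continuously and strictly from $0$
to $\infty$ (Lemma \ref{lem1}). We define the \emph{effective mean} $\mu$ at
threshold $\gamma$ by
\begin{equation}\label{mu}
\E\big[S_{N(\gamma/\mu)}\big]=\gamma .
\end{equation}
Thus $\gamma/\mu$ is the mean sample size at which the expected score equals
$\gamma$, and $\mu$ is the expected score per observation at that size. If
$\mathscr F=\{f\}$, then $\mu=\E[f(X)]$. Let $\psi(x)=x-1-\ln x$ for $x>0$.

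\begin{theorem}\label{thm1}
For every score and every real $\gamma>0$,
\begin{equation}\label{tails}
\begin{aligned}
\Pr\{\mu T\le\gamma x\}&\le e^{-\gamma\psi(x)}\qquad(0<x\le1),\\
\Pr\{\mu T\ge\gamma x\}&\le e^{-\gamma\psi(x)}\qquad(x\ge1).
\end{aligned}
\end{equation}
Let $\delta\in(0,1)$, and let $x_-<1<x_+$ be the solutions of
$\gamma\psi(x)=\ln\frac4\delta$. Then
\begin{equation}\label{ci}
\Pr\Big\{\frac{\gamma x_-}{\n}<\mu<\frac{\gamma x_+}{\n-1}\Big\}\ge1-\delta,
\end{equation}
where the upper limit is $\infty$ for $\n=1$. Moreover,
$\big|\mu\,\E[\n]/\gamma-1\big|\le\sqrt{\pi/(2\gamma)}+1/\gamma$.
\end{theorem}

See Appendix A for the proof. The exponent $\psi$ is optimal, because $\mu T$ has
the gamma distribution of shape $\gamma$ for a single Bernoulli variable and
integer $\gamma$. For $\varepsilon\in(0,1)$ we have
$\psi(\frac1{1-\varepsilon})\ge\psi(\frac1{1+\varepsilon})$. Hence $\gamma/T$
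estimates $\mu$ within relative error $\varepsilon$, with probability at least
$1-\delta$, as soon as
\[
\gamma\ \ge\ \frac{(1+\varepsilon)\ln\frac2\delta}
{(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon}.
\]
The same expression is given in \cite[Theorem 8]{Chen19} for one Bernoulli
variable.

For the score \eqref{family}, one has $\mu\le\inf_f\E[f(X)]$, so the lower limit
in \eqref{ci} is also valid for the smallest mean. The upper limit need not be,
and this is unavoidable. Let $X$ be uniform on $[0,1]$, let $\gamma$ and $L$ be
positive integers, and let $\mathscr F$ consist of the indicators of the
complements of $L$-point sets. Every mean equals $1$ and $\n=L+\gamma$ almost
surely. The single constant function $\gamma/(L+\gamma)$ produces the same $\n$.

\medskip

When the score and the threshold are integers, the Chernoff bounds can be replaced
by an exact comparison. It holds for a wider class of schemes. Consider a
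measurable property of finite samples that is invariant under permutations, fails
for the empty sample, and persists when observations are added. In a sample having
the property, an observation is \emph{pivotal} if its deletion destroys the
property. Let $\n$ be the first sample size at which the property holds, and
assume that $\Pr\{\n<\infty\}>0$. For a positive integer $\gamma$, we call this a
\emph{stopping rule of order $\gamma$} if every sample having the property
contains either no pivotal observation or at least $\gamma$ of them.

For an integer-valued score, the property $S\ge\gamma$ gives such a rule. Indeed,
no observation is pivotal if $S>\gamma$, and $\sum_i\Delta_i\ge\gamma$ of them are
pivotal if $S=\gamma$. This covers sampling until every event in a family has
occurred $\gamma$ times. Sampling until \emph{some} cell of a countable partition
has been visited $\gamma$ times is also a rule of order $\gamma$.

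Let $B_m(p)=\Pr\{\Bin(m,p)\ge\gamma\}$. As in \cite{Chen}, let
\[
\mathscr H(z,\nu)=\ln\frac\nu z+\Big(\frac1z-1\Big)\ln\frac{1-\nu}{1-z},
\qquad \mathscr H(1,\nu)=\ln\nu .
\]

\begin{theorem}\label{thm2}
For a stopping rule of order $\gamma$, define $p_m\in[0,1]$ by
\[
\Pr\{\n\le m\}=B_m(p_m),\qquad m\ge\gamma .
\]
\begin{enumerate}
\item[(i)] The sequence $(p_m)$ is nondecreasing. Conversely, every nondecreasing
sequence in $[0,1]$ that is not identically zero arises from some stopping rule of
order $\gamma$ with uniformly distributed observations.
\item[(ii)] The mean $\E[\n]$ is finite. Let $\nu=\gamma/\E[\n]$, and let $K$ be
the number of Bernoulli$(\nu)$ trials needed for $\gamma$ successes. Then
$\E[\phi(\n)]\le\E[\phi(K)]$ for every convex $\phi:\R\to\R$.
\item[(iii)] Suppose that $\nu<1$, and let $\delta\in(0,1)$. Let
$\underline{\boldsymbol\nu}\in(0,\gamma/\n)$ and
$\overline{\boldsymbol\nu}\in(\gamma/\n,1)$ solve
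$\gamma\mathscr H(\gamma/\n,\cdot)=\ln\frac\delta2$, except that
$\overline{\boldsymbol\nu}=1$ for $\n=\gamma$. Then
\[
\Pr\{\underline{\boldsymbol\nu}<\nu<\overline{\boldsymbol\nu}\}\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix B, rests on an exact isoperimetric inequality for product
spaces (Lemma \ref{lem7}). For $\gamma=1$, the monotonicity in (i) follows from
the Loomis--Whitney inequality \cite{LW}. The limits in (iii) are those of
\cite[Theorem 2]{Chen}, which therefore remain valid, unchanged, for every rule
of order $\gamma$.

Part (i) does not extend to real-valued scores. Let $\gamma=2$, and sum a single
variable that equals $1$ with probability $\varepsilon$ and $\frac14$ otherwise.
Then $\Pr\{\n\le m\}=1-(1-\varepsilon)^m$ for $m=5,6$. As $\varepsilon\to0$, we get
$p_5^2\sim\varepsilon/2$ and $p_6^2\sim2\varepsilon/5$.

For the clock time, one run gives an exact confidence band for the whole
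distribution.

\begin{theorem}\label{thm3}
Let $T$ be the clock time of a stopping rule of order $\gamma$, and let $G$ be the
gamma distribution function with shape $\gamma$ and unit scale. Then
$G^{-1}(\Pr\{T\le t\})/t$ is nondecreasing in $t>0$; that is, $T$ precedes $G$ in
the star order. Moreover,
\begin{equation}\label{var}
\Var(T)\le\frac{(\E[T])^2}{\gamma}.
\end{equation}
Let $t_u$ and $g_u$ be the $u$-quantiles of $T$ and $G$, and let
$\delta\in(0,1)$. With probability exactly $1-\delta$,
\begin{equation}\label{band}
T\min\Big\{1,\frac{g_u}{g_{1-\delta/2}}\Big\}\le t_u\le
T\max\Big\{1,\frac{g_u}{g_{\delta/2}}\Big\}\qquad\text{for all }u\in(0,1).
\end{equation}
\end{theorem}

See Appendix C for the proof. For $\gamma=1$, the first assertion is the
increasing failure rate average property, which Birnbaum, Esary and Marshall
\cite{BEM} established for coherent systems. For $u=\frac12$, \eqref{band} is the
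exact equal-tailed interval for the median of $T$ that the gamma pivot gives for
one Bernoulli variable. It is thus valid for any family of events, with no
widening.

As an application, let copies of each edge $e$ of a finite connected graph arrive
according to independent Poisson processes with arbitrary rates $w_e>0$. Let
$T_k$ be the first time at which the resulting multigraph is $k$-edge-connected.
Aldous \cite[Section 1.3]{Aldous} conjectured that the ratio of the standard
deviation of $T_k$ to its mean has a bound that depends only on $k$ and tends to
zero. Take $\mathscr F$ to be the indicators of the cuts, and rescale time by
$\sum_ew_e$. Then \eqref{var} gives
\[
\frac{\sqrt{\Var(T_k)}}{\E[T_k]}\le\frac1{\sqrt k},
\]
with equality for a graph consisting of one edge.

\section{Conclusion}

Inverse sampling keeps its relative precision when one sum is replaced by the
infimum of arbitrarily many, provided that the estimated quantity is the effective
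mean or the required sample size. For bounded functions, the gamma Chernoff
exponent is preserved. For events and integer thresholds, the classical inverse
binomial scheme is exactly the least concentrated case.

\appendix

\section{Proof of Theorem 1}

We prepare the proof with three lemmas. Let $Z_t=S_{N(t)}$ and
$L(t,s)=\ln\E[e^{sZ_t}]$. Since $0\le S_m\le m$, the function $L$ is smooth on
$(0,\infty)\times\R$.

\begin{lemma}\label{lem1}
The mean $\E[Z_t]$ increases continuously and strictly from $0$ to $\infty$. For
each $t>0$, the equation $\partial_sL(t,s)=\gamma$ has a unique solution $s(t)$,
which is smooth in $t$ and has the sign of $t_*-t$, where $t_*=\gamma/\mu$.
\end{lemma}

\begin{proof}
Let $a_m=\E[S_m]$. This sequence is nondecreasing, and \eqref{score} gives
$m(a_m-a_{m-1})\ge a_m$. Hence $a_m/m$ is nondecreasing and $a_m\to\infty$. Since
$\frac{d}{dt}\E[Z_t]=\E[a_{N(t)+1}-a_{N(t)}]>0$, the first assertion follows. The
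variable $Z_t$ has an atom at $0$ and is unbounded. Therefore $\partial_s^2L>0$,
and $\partial_sL$ increases from $0$ to $\infty$ as $s$ runs over $\R$. The rest
follows from the implicit function theorem and $\partial_sL(t,0)=\E[Z_t]$.
\end{proof}

Write $\E_s[Y]=\E[Ye^{sZ_t}]/\E[e^{sZ_t}]$, and let $\Delta_i$ refer to the sample
$X_1,\dots,X_{N(t)}$.

\begin{lemma}\label{lem2}
Let $\Lambda=\E_s[\sum_i\Delta_i]$ and $U=t\,\partial_tL$. For all $t>0$ and
$s\in\R$,
\[
\Lambda\ge\partial_sL,\qquad U\ge(1-e^{-s})\Lambda,\qquad
s\,\partial_sL-L\le s\Lambda-U .
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{score}. Differentiating the Poisson
weights gives
\[
t\,\partial_t\E[e^{sZ_t}]=\sum_{m\ge1}e^{-t}\frac{t^m}{m!}\,
m\big(\E[e^{sS_m}]-\E[e^{sS_{m-1}}]\big).
\]
By symmetry, $U=\E_s[\sum_i(1-e^{-s\Delta_i})]$. The second inequality follows
because $1-e^{-s\Delta}$ is concave in $\Delta\in[0,1]$.

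For the third we use the entropy inequality \cite[Theorem 6.6]{BLM13}. If $Z$ is a
bounded function of finitely many independent variables, and $Z^{(j)}$ is a
bounded function of all but the $j$-th, then for $s\in\R$,
\[
s\E[Ze^{sZ}]-\E[e^{sZ}]\ln\E[e^{sZ}]\le
\sum_j\E\big[e^{sZ}\psi\big(e^{-s(Z-Z^{(j)})}\big)\big].
\]
Take $r>t$ independent slots, each holding an observation with probability $t/r$
and empty otherwise. Let $Z$ be the score of the observations present, and let
$Z^{(j)}$ be the score after slot $j$ is emptied. Each expectation, with the sum on
the right taken inside, has the form $\sum_m c_m\Pr\{\Bin(r,t/r)=m\}$, where $c_m$
does not depend on $r$ and grows at most exponentially. The binomial probabilities
are at most $t^m/m!$, so we may let $r\to\infty$. This gives a case of Wu's
inequality \cite{Wu}:
\[
s\,\partial_sL-L\le\E_s\Big[\sum_i\big(e^{-s\Delta_i}-1+s\Delta_i\big)\Big]
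=s\Lambda-U.\qedhere
\]
\end{proof}

No upper bound for $\Lambda$ in terms of the score is available, so the usual
integration in $s$ does not apply. Instead we follow, as $t$ varies, the exponent
\[
R(t)=\max_{s}\,\{s\gamma-L(t,s)\}=s(t)\gamma-L(t,s(t)).
\]

\begin{lemma}\label{lem3}
For every $t>0$, we have $R(t)\ge\gamma\psi(t/t_*)$.
\end{lemma}

\begin{proof}
The function $R$ is smooth, vanishes at $t_*$, and is positive elsewhere. Define
$x=x(t)$ by $R(t)=\gamma\psi(x)$, with $x-1$ having the sign of $t-t_*$. Then $x$
is continuous, and it is smooth away from $t_*$. Fix $t\ne t_*$, and put $s=s(t)$
and $v=e^{-s}$. Note that $v$ and $x$ lie on the same side of $1$. We have
$tR'(t)=-U$, and Lemma \ref{lem2} gives
\[
\Lambda\ge\gamma,\qquad U\ge(1-v)\Lambda,\qquad -U\ge R+\Lambda\ln v .
\]
Adding the last two inequalities yields $\Lambda\psi(v)\ge R=\gamma\psi(x)$.

Case (i): $t<t_*$. We claim that $(1-v)\Lambda\ge\gamma(1-x)$. For $v\le x$, this
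follows from $\Lambda\ge\gamma$. For $x<v<1$, convexity of $\psi$ gives
$\psi(v)/(1-v)\le\psi(x)/(1-x)$, and the claim follows from
$\Lambda\psi(v)\ge\gamma\psi(x)$. Hence $tR'\le\gamma(x-1)$.

Case (ii): $t>t_*$. We claim that $\Lambda\ln v\ge\gamma\ln x$. For $v\ge x$, this
follows from $\Lambda\ge\gamma$. For $1<v<x$, convexity of $u\mapsto\psi(e^u)$
gives $\psi(v)/\ln v\le\psi(x)/\ln x$, and the claim follows as before. Hence
$tR'\ge\gamma\psi(x)+\gamma\ln x=\gamma(x-1)$.

Since $R'=\gamma(x-1)x'/x$, both cases give $tx'/x\ge1$. So $x(t)/t$ is
nondecreasing on $(0,\infty)$, and it equals $1/t_*$ at $t_*$. Thus $t/t_*$ lies
between $1$ and $x(t)$, which proves the lemma.
\end{proof}

We can now prove Theorem \ref{thm1}. We have $\{T\le t\}=\{Z_t\ge\gamma\}$, and $T$
has no finite atoms. Markov's inequality for $e^{s(t)Z_t}$ bounds $\Pr\{T\le t\}$
for $t\le t_*$, and $\Pr\{T\ge t\}$ for $t\ge t_*$, by $e^{-R(t)}$. Together with
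Lemma \ref{lem3}, this gives \eqref{tails}.

A Poisson variable with integer mean $m$ has median $m$ \cite{Teicher}. Since $N$
is independent of $\n$, it follows that, for integers $m\ge1$,
\[
\Pr\{\n\le m\}\le2\Pr\{T\le m\},\qquad \Pr\{\n>m\}\le2\Pr\{T>m\}.
\]
The lower limit in \eqref{ci} fails exactly when $\n\le\lfloor x_-t_*\rfloor$, and
the upper limit fails exactly when $\n>\lceil x_+t_*\rceil$. By \eqref{tails}, each
event has probability at most $2\cdot\frac\delta4$. This proves \eqref{ci}.

Finally, $\psi(1+\sqrt{2y}+y)\ge y$ for $y\ge0$, and $\psi(1-\sqrt{2y})\ge y$ for
$0\le y<\frac12$. By \eqref{tails}, $\mu T/\gamma$ lies stochastically between
$1-\sqrt{2Y}$ and $1+\sqrt{2Y}+Y$, where $Y$ is exponential with mean $1/\gamma$.
The last assertion follows from $\E[\sqrt{2Y}]=\sqrt{\pi/(2\gamma)}$ and
$\E[T]=\E[\n]$.

\section{Proof of Theorem 2}

We reveal the observations one at a time. At each step we represent the conditional
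probability of stopping as the probability of at least $k$ successes in independent
trials, adjusting one success probability. These ``probabilities'' may have to
leave $[0,1]$, and real-rootedness keeps them under control. Following the
conditional probability of a set is the idea of the martingale proof of Gaussian
isoperimetry by Barthe and Maurey \cite{BM}, which builds on Bobkov \cite{Bobkov}.
The interlacing of the roots of a polynomial and of its image under a first-order
differential operator is classical.

Fix an integer $k\ge1$, and let $D=d/d\lambda$. For a finite, possibly empty, real
vector $\theta$ and for $\lambda\in\R$, define
\[
w_\theta(\lambda)=\prod_i(1+\theta_iD)
\Big[e^{-\lambda}\sum_{j=0}^{k-1}(k-j)\frac{\lambda^j}{j!}\Big],\qquad
M_\theta=1+w_\theta',\qquad \rho_\theta=w_\theta''.
\]
These functions are symmetric in the $\theta_i$ and affine in each of them. Suppose
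that $\lambda\ge0$ and all $\theta_i\in[0,1]$, and let $W$ be the sum of a
Poisson$(\lambda)$ variable and Bernoulli$(\theta_i)$ variables, all independent.
Differentiation in a Poisson mean acts as a forward difference, so
\begin{equation}\label{prob}
w_\theta=\E[(k-W)_+],\qquad M_\theta=\Pr\{W\ge k\},\qquad
\rho_\theta=\Pr\{W=k-1\}.
\end{equation}
Polynomial identities in $\theta$ derived from \eqref{prob} hold for all real
$\theta$. We also have
\begin{equation}\label{poly}
\rho_\theta=e^{-\lambda}P_\theta,\qquad
P_\theta(\lambda)=\prod_i(1-\theta_i+\theta_iD)\,\frac{\lambda^{k-1}}{(k-1)!}.
\end{equation}

Call $\theta$ \emph{admissible} if at most $k-1$ of its coordinates are $\ge1$. Let
$\kappa(\theta)$ be the number of coordinates that are $>1$. For admissible
$\theta$, the polynomial $P_\theta$ has degree $k-1-\#\{i:\theta_i=1\}$, and its
leading coefficient has sign $(-1)^{\kappa(\theta)}$. Let $I(\theta)$ be the set of
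$\lambda$ such that $P_\theta(\lambda)\neq0$ and $P_\theta$ has exactly
$\kappa(\theta)$ roots in $(\lambda,\infty)$, counted with multiplicity. If this
set is nonempty, it is an open interval whose finite endpoints are roots, and
$\rho_\theta>0$ on it.

\begin{lemma}\label{lem4}
Let $\theta$ be admissible and $q\in(0,1)$.
\begin{enumerate}
\item[(a)] All roots of $P_\theta$ are real.
\item[(b)] There is a unique $\lambda_q(\theta)\in I(\theta)$ at which
$M_\theta=q$.
\item[(c)] The function $\tau=(q-M_\theta)/\rho_\theta$ has negative derivative on
$I(\theta)$ and maps $I(\theta)$ onto
$\{t:(\theta,t)\text{ is admissible}\}$. Moreover,
$\lambda_q(\theta,\tau(\lambda))=\lambda$ for $\lambda\in I(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Uniqueness in (b) follows from $M_\theta'=\rho_\theta>0$. For the empty vector, (a)
and (b) hold because $I(\emptyset)\supseteq(0,\infty)$, where $M_\emptyset$ is a
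gamma distribution function. Assume (a) and (b) for $\theta$. We prove (c) for
$\theta$, and (a) and (b) for every admissible $(\theta,t)$. The lemma then follows
by induction.

Drop the subscript $\theta$, and write $I(\theta)=(a,b)$. If $r_j$ are the roots of
$P$, repeated according to multiplicity, then
\[
\ell(\lambda):=\frac{\rho'(\lambda)}{\rho(\lambda)}
=-1+\sum_j\frac1{\lambda-r_j}.
\]
Thus $\rho$ is log-concave on $(a,b)$. We first show that
\begin{equation}\label{pos}
1+\tau(\lambda)\ell(\lambda)>0,\qquad a<\lambda<b .
\end{equation}
Only the case $\tau(\lambda)\ell(\lambda)<0$ needs proof. Then
$\lambda_q(\theta)-\lambda$ and $\ell(\lambda)$ have opposite signs, and
log-concavity gives
\[
|\tau(\lambda)|=\Big|\int_0^{\lambda_q(\theta)-\lambda}
\frac{\rho(\lambda+y)}{\rho(\lambda)}\,dy\Big|
<\int_0^\infty e^{-|\ell(\lambda)|y}\,dy=\frac1{|\ell(\lambda)|}.
\]
This proves \eqref{pos}, and hence $\tau'=-(1+\tau\ell)<0$.

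Next we find the range of $\tau$. As $\lambda\uparrow b$, we have $\rho\to0$,
whether or not $b$ is finite, so $\tau\to-\infty$. Likewise $\tau\to+\infty$ as
$\lambda\downarrow a$ if $a$ is finite. If $a=-\infty$, write
$M=1+e^{-\lambda}C$, where $C$ is a polynomial with $C'-C=P$. As
$\lambda\to-\infty$, we have $C/P\to-1$ and $\rho\to\infty$, so $\tau\to1$. By (a),
$a=-\infty$ exactly when $\kappa(\theta)=\deg P$, that is, when $k-1$ coordinates
of $\theta$ are $\ge1$. The range of $\tau$ is therefore $(-\infty,1)$ in that case
and $\R$ otherwise. This is the set of admissible $t$.

Now fix an admissible $t$, and let $\lambda=\tau^{-1}(t)$. Then
$M_{(\theta,t)}(\lambda)=M(\lambda)+t\rho(\lambda)=q$. It remains to show that
\[
\widetilde P:=P_{(\theta,t)}=(1-t)P+tP'=(1+t\ell)P
\]
has only real roots and that $\lambda\in I(\theta,t)$. This is clear if $t=0$. If
$P$ is constant, then $\kappa(\theta)=0$, $t<1$ and $I(\theta,t)=\R$. Suppose that
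neither case holds.

A root of $P$ of multiplicity $j$ has multiplicity $j-1$ in $\widetilde P$. The
function $\ell$ decreases strictly from $+\infty$ to $-\infty$ between consecutive
distinct roots of $P$. It decreases from $+\infty$ to $-1$ to the right of all
roots, and from $-1$ to $-\infty$ to the left of them. So the equation $\ell=-1/t$
has one solution in each bounded gap, one on the right if $t<0$ or $t>1$, and one
on the left if $0<t<1$. Together these account for $\deg\widetilde P$ roots, so all
roots of $\widetilde P$ are real. The same enumeration shows that the number of
them in $(\lambda,\infty)$ is
\[
\kappa(\theta)+\one\{\ell(\lambda)>-1/t\}-\one\{0<t\le1\}.
\]
By \eqref{pos}, $\widetilde P(\lambda)\ne0$, and $\ell(\lambda)>-1/t$ holds exactly
when $t>0$. The count is thus $\kappa(\theta)+\one\{t>1\}=\kappa(\theta,t)$, as
required.
\end{proof}

For admissible $\theta$ and $q\in(0,1)$, define
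\[
\Phi_q(\theta)=w_\theta(\lambda)+(1-q)\Big(\lambda+\sum_i\theta_i-k\Big)
\qquad\text{at }\lambda=\lambda_q(\theta).
\]

\begin{lemma}\label{lem5}
We have $\Phi_q(\theta)\le\Phi_q(\emptyset)$, and $\Phi_q(\emptyset)\to0$ as
$q\to0$ or $q\to1$. Moreover, for every set $J$ of indices,
\begin{equation}\label{PhiJ}
\Phi_q(\theta)\le q\Big(\max\{k,|J|\}-\sum_{i\in J}\theta_i\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem4}(c), $\lambda=\lambda_q(\theta,t)$ is a smooth decreasing
function of admissible $t$, with values in $I(\theta)$. The expression defining
$\Phi_q(\theta,t)$ is stationary in $\lambda$ at this point, and
$w_{(\theta,t)}=w_\theta+tw_\theta'$. Hence
\begin{equation}\label{der}
\frac{d}{dt}\Phi_q(\theta,t)=M_\theta(\lambda)-q=-t\rho_\theta(\lambda).
\end{equation}
So $\Phi_q(\theta,t)\le\Phi_q(\theta,0)=\Phi_q(\theta)$. In other words, deleting a
coordinate or replacing it by zero cannot decrease $\Phi_q$. This gives the first
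inequality. A computation from \eqref{prob} gives
$\Phi_q(\emptyset)=e^{-\lambda}\lambda^k/(k-1)!$, where $\lambda$ is the
$q$-quantile of the gamma distribution of shape $k$. The two limits follow.

We now reduce \eqref{PhiJ} to the case of exactly $k$ positive coordinates, all in
$J$. If $|J|>k$, remove from $J$ an index with $\theta_i<1$; this lowers the right
side. If $|J|<k$, append zero coordinates and include them in $J$; this changes
neither side. Once $|J|=k$, delete the coordinates outside $J$ and replace negative
ones by zero. The left side does not decrease and the right side does not increase.
Since $\Phi_q$ is continuous in each coordinate, zero coordinates can be recovered
from positive ones by taking limits one at a time.

So let $\theta=(\eta,t)$ with $\eta\in(0,\infty)^{k-1}$, and write
$\prod_i(1-\eta_i+\eta_iz)=\sum_{j=0}^{k-1}c_jz^j$. This polynomial has only real
roots, and $\kappa(\eta)$ of them are positive. By \eqref{poly},
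\[
P_\eta(\lambda)=\sum_{j=0}^{k-1}c_j\frac{\lambda^{k-1-j}}{(k-1-j)!}.
\]
The two coefficient sequences have the same number of sign changes, and Descartes'
rule of signs is exact for polynomials with only real roots. Thus $P_\eta$ has
$\kappa(\eta)$ positive roots. Since $P_\eta(0)=\prod_i\eta_i>0$, we conclude that
$0\in I(\eta)$. Also $M_\eta(0)=0$ by \eqref{prob}, because $k-1$ trials cannot
give $k$ successes.

By \eqref{der}, the derivative of $t\mapsto\Phi_q(\eta,t)+qt$ is
$M_\eta(\lambda_q(\eta,t))$. It decreases in $t$, and it vanishes at
$t_0=q/\rho_\eta(0)$, where $\lambda_q(\eta,t_0)=0$. For $k$ trials,
\eqref{prob} gives $w_{(\eta,t_0)}(0)=k-\sum_i\eta_i-t_0$. Therefore
\[
\Phi_q(\eta,t)+qt\le\Phi_q(\eta,t_0)+qt_0=q\Big(k-\sum_i\eta_i\Big),
\]
which is \eqref{PhiJ}.
\end{proof}

Fix $m\ge k$. For $\theta\in\R^m$, define the polynomials
\[
Q(\theta)=M_\theta(0),\qquad Q_i=\frac{\partial Q}{\partial\theta_i},\qquad
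V(\theta)=\sum_{i=1}^m\theta_i(1-\theta_i)Q_i(\theta).
\]
Call $\theta$ \emph{regular} if it is admissible, $0\in I(\theta)$, and
$0<Q(\theta)<1$.

\begin{lemma}\label{lem6}
\begin{enumerate}
\item[(a)] The vector $(p,\dots,p)$ is regular for $0<p<1$.
\item[(b)] If $\theta$ is regular, then $Q_i(\theta)>0$ for every $i$. Any change
of one coordinate that keeps $Q$ in $(0,1)$ gives a regular vector.
\item[(c)] Let $\theta$ be a limit of regular vectors. If $Q(\theta)\in\{0,1\}$,
then $V(\theta)\le0$. If $Q(\theta)=1$, then
$V(\theta)\le\max\{k,|J|\}-\sum_{i\in J}\theta_i$ for every $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $\kappa(\theta)=0$, all coefficients of $P_\theta$ are positive, and $Q$ is
a binomial tail probability in $(0,1)$.

For (b), let $\eta$ be $\theta$ with its $i$-th coordinate deleted. Since
$\lambda_q(\theta)=0$ for $q=Q(\theta)$, Lemma \ref{lem4}(c) shows that
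$0\in I(\eta)$. Hence $Q_i(\theta)=\rho_\eta(0)>0$. The value of the $i$-th
coordinate that makes $Q$ equal to $q'\in(0,1)$ is
$(q'-M_\eta(0))/\rho_\eta(0)$. By Lemma \ref{lem4}(c), applied with $q'$, the
resulting vector is regular.

For (c), first let $\theta\in[0,1]^m$, and take $\lambda=0$ in \eqref{prob}. The
covariance of $W$ and $\one\{W\ge k\}$, computed trial by trial, is $V(\theta)$. It
is also the covariance of $k-W$ and $\one\{W<k\}$. Thus
\[
V(\theta)=w_\theta(0)+(1-Q(\theta))\Big(\sum_i\theta_i-k\Big),
\]
and this identity extends to $\R^m$. For regular $\theta$ it says that
$V(\theta)=\Phi_{Q(\theta)}(\theta)$. Apply Lemma \ref{lem5} and pass to the limit.
\end{proof}

\begin{lemma}\label{lem7}
Let $X_1,\dots,X_m$ be independent, and let $1\le k\le m$. Let $A$ be an event
determined by these variables, with $\Pr(A)=\Pr\{\Bin(m,p)\ge k\}$ for some
$p\in(0,1)$. For each $i$, let $A_i\subseteq A$ be determined by $(X_j)_{j\ne i}$,
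and put $h=\sum_i(\one_A-\one_{A_i})$. Then
\[
\E[h]+\frac{\E[(k-h)_+\one\{h>0\}]}{1-p}\ \ge\ k\binom mk p^k(1-p)^{m-k}.
\]
\end{lemma}

\begin{proof}
First suppose that each $X_i$ takes finitely many values, all with positive
probability. Let $\mathscr G_i=\sigma(X_1,\dots,X_i)$ and
$Y_i=\Pr(A\mid\mathscr G_i)$. We construct $\mathscr G_i$-measurable real variables
$\theta_i$ such that
\[
\theta^{[i]}=(\theta_1,\dots,\theta_i,p,\dots,p)
\]
satisfies $Q(\theta^{[i]})=Y_i$ and is regular whenever $0<Y_i<1$. For $i=0$ this
holds by Lemma \ref{lem6}(a). Given $\theta^{[i-1]}$, let
$d_i=Q_i(\theta^{[i-1]})$. If $0<Y_{i-1}<1$, then $d_i>0$, and we set
$\theta_i=p+(Y_i-Y_{i-1})/d_i$. Otherwise $Y_i=Y_{i-1}$, and we set $\theta_i=p$.
Lemma \ref{lem6}(b) gives the required properties. In both cases,
\begin{equation}\label{mart}
Y_i-Y_{i-1}=(\theta_i-p)d_i,\qquad \E[\theta_i\mid\mathscr G_{i-1}]=p .
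\end{equation}

Let $\theta=\theta^{[m]}$, so that $Q(\theta)=\one_A$. At the first index $i$ with
$Y_i\in\{0,1\}$, we have $\theta=\theta^{[i]}$. Moving $\theta_i$ slightly toward
$p$ gives a regular vector by Lemma \ref{lem6}(b). Hence Lemma \ref{lem6}(c)
applies to $\theta$. Put $\xi_i=\one_A-\one_{A_i}$ and
$\zeta_i=\theta_iQ_i(\theta)$, so that $\sum_i(1-\theta_i)\zeta_i=V(\theta)$. If
$h=0$, use $V(\theta)\le0$. If $h>0$, then $Q(\theta)=1$, and we use
$J=\{i:\xi_i=1\}$. In either case,
\begin{equation}\label{path}
\sum_i(1-\theta_i)(\xi_i-\zeta_i)\ge-(k-h)_+\one\{h>0\}.
\end{equation}

The polynomial $Q_i$ is affine in each coordinate and does not involve the $i$-th.
Successive conditioning and \eqref{mart} therefore give
\[
\E[\zeta_i\mid\mathscr G_i]=\theta_id_i,\qquad
\E[\zeta_i]=p\,Q_i(p,\dots,p)=\binom{m-1}{k-1}p^k(1-p)^{m-k}.
\]
By independence, $\Pr(A_i\mid\mathscr G_i)=\Pr(A_i\mid\mathscr G_{i-1})$. It
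follows that
\[
\E[\xi_i-\zeta_i\mid\mathscr G_i]=Y_{i-1}-p\,d_i-\Pr(A_i\mid\mathscr G_{i-1}),
\]
which is $\mathscr G_{i-1}$-measurable. By \eqref{mart} again,
\[
\E[(1-\theta_i)(\xi_i-\zeta_i)]=(1-p)\,\E[\xi_i-\zeta_i].
\]
Taking expectations in \eqref{path} proves the lemma in the finite case.

In general, $A$ and the $A_i$ belong to a $\sigma$-field generated by countably
many measurable rectangles. Choose increasing $\sigma$-fields $\mathscr A_r$, each
generated by finite partitions of the $m$ coordinate spaces, whose union generates
a $\sigma$-field containing these events. Replace $A$ by
$\{\Pr(A\mid\mathscr A_r)>\frac12\}$, and do the same for each $A_i$. The
inclusions are preserved. By independence, the replacement of $A_i$ does not
involve the $i$-th coordinate. By martingale convergence, all indicators converge
almost surely, and hence the corresponding values of $p$ converge. The inequality
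passes to the limit by bounded convergence.
\end{proof}

We can now prove Theorem \ref{thm2}. Let $q_m=\Pr\{\n\le m\}$, which is the
probability that $X_1,\dots,X_m$ has the stopping property. In a minimal sample
having the property, every observation is pivotal. Hence $q_m=0$ for $m<\gamma$.

First we prove (i). Let $m>\gamma$. If $q_m\in\{0,1\}$, then $p_{m-1}\le p_m$ is
immediate. Otherwise, apply Lemma \ref{lem7} with $k=\gamma$ and $A=\{\n\le m\}$,
where $A_i$ is the event that the property holds after $X_i$ is deleted. Then $h$
counts the pivotal observations, so the second term on the left vanishes. Since
$\E[h]=m(q_m-q_{m-1})$, we obtain
\[
q_m-q_{m-1}\ge\binom{m-1}{\gamma-1}p_m^\gamma(1-p_m)^{m-\gamma}
=B_m(p_m)-B_{m-1}(p_m).
\]
Thus $q_{m-1}\le B_{m-1}(p_m)$, that is, $p_{m-1}\le p_m$.

For the converse, let $X$ be uniform on $[0,1]$. Say that a sample of size
$m\ge\gamma$ has the property if at least $\gamma$ of its members are $\le p_m$.
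This property persists under additions and has probability $B_m(p_m)$. Consider a
sample having it. If $m=\gamma$, all observations are pivotal. If $m>\gamma$, let
$c$ be the number of members that are $\le p_{m-1}$. The number of pivotal
observations is $m$, $\gamma$ or $0$ according as $c<\gamma$, $c=\gamma$ or
$c>\gamma$. So the rule has order $\gamma$.

Next we prove (ii). Some $p_m$ is positive, so by (i) the tail of $\n$ is
eventually bounded by a negative binomial tail. Hence $\gamma\le\E[\n]<\infty$. The
difference $\Pr\{\n\le m\}-\Pr\{K\le m\}=B_m(p_m)-B_m(\nu)$ has the sign of
$p_m-\nu$. Since $\n$ and $K$ have the same mean, it cannot be negative for all
$m\ge\gamma$. By (i), it is nonpositive up to some point and nonnegative
afterwards. For variables with equal finite means, this sign pattern implies the
convex ordering; this is the cut criterion of Karlin and Novikoff \cite{KN}.

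Finally we prove (iii). By (ii), whenever $(1-\nu)e^u<1$,
\[
\E[e^{u\n}]\le\Big(\frac{\nu e^u}{1-(1-\nu)e^u}\Big)^\gamma .
\]
Apply Markov's inequality with $e^u=(1-\gamma/m)/(1-\nu)$, letting $u\to-\infty$
if $m=\gamma$. It shows that $\exp(\gamma\mathscr H(\gamma/m,\nu))$ bounds
$\Pr\{\n\le m\}$ for $\gamma\le m\le\gamma/\nu$, and bounds $\Pr\{\n\ge m\}$ for
$m\ge\gamma/\nu$. The function $\mathscr H(z,\cdot)$ increases on $(0,z)$ and
decreases on $(z,1)$. So $\nu\ge\overline{\boldsymbol\nu}$ implies that $\n$ lies
in the set of integers $m>\gamma/\nu$ with
$\gamma\mathscr H(\gamma/m,\nu)\le\ln\frac\delta2$. The tail bound at the least
element of this set shows that the event has probability at most $\frac\delta2$.
The event $\nu\le\underline{\boldsymbol\nu}$ is treated in the same way, using the
greatest such integer in $[\gamma,\gamma/\nu)$; if there is none, the event is
empty. Adding the two bounds completes the proof.

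\section{Proof of Theorem 3}

Put $B_m=0$ for $m<\gamma$. Conditioning on $N(t)$ gives
\[
F(t):=\Pr\{T\le t\}=\sum_me^{-t}\frac{t^m}{m!}\,q_m,\qquad
G(pt)=\sum_me^{-t}\frac{t^m}{m!}\,B_m(p)\quad(0<p\le1).
\]
The function $F$ increases continuously and strictly from $0$ to $1$, and
$F\le G$. Fix $t_0>0$, and let $p=G^{-1}(F(t_0))/t_0\in(0,1]$. The numbers
$c_m=q_m-B_m(p)$ satisfy $\sum_mc_mt_0^m/m!=0$. By Theorem \ref{thm2}(i), there is
an $m_0$ such that $c_m\le0$ for $m<m_0$ and $c_m\ge0$ for $m\ge m_0$. For $t>t_0$,
\[
\sum_mc_m\frac{t^m}{m!}\ge\Big(\frac t{t_0}\Big)^{m_0}\sum_mc_m\frac{t_0^m}{m!}=0 .
\]
Thus $F(t)\ge G(pt)$, which is the first assertion.

By Theorem \ref{thm2}(ii), $\Var(\n)\le\gamma(1-\nu)/\nu^2$. Therefore
$\Var(T)=\Var(\n)+\E[\n]\le\gamma/\nu^2$. Since $\E[T]=\gamma/\nu$, this is
\eqref{var}.

The variable $\Gamma=G^{-1}(F(T))$ has distribution function $G$. The function
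$\varphi=F^{-1}\circ G$ is increasing, and $\varphi(x)/x$ is nonincreasing by the
first assertion. Hence $t_u/T=\varphi(g_u)/\varphi(\Gamma)$ lies between $1$ and
$g_u/\Gamma$ for every $u$. So \eqref{band} holds on the event
$\{g_{\delta/2}\le\Gamma\le g_{1-\delta/2}\}$, which has probability $1-\delta$.
Conversely, \eqref{band} at $u=\frac\delta2$ and $u=1-\frac\delta2$ gives
$t_{\delta/2}\le T\le t_{1-\delta/2}$, which is the same event. This completes the
proof.

\end{document}
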